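# A Short Proof of Duality for Kullback-Leibler Divergence Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Hu and Hong (2013) expresses the worst-case expectation over a Kullback-Leibler (KL) ball of positive radius as a one-dimensional minimization involving the logarithmic moment generating function. We give a short, self-contained proof. It applies to every nominal distribution and every real-valued measurable loss, provided both sides may equal $+\infty$, and it shows that the minimum is attained. The idea is to tilt a truncation of the nominal distribution until it reaches the boundary of the ball, and to compare its mean with the unknown worst-case value. The proof uses no derivatives, no convex duality, and no classification of the tails of the loss.

## 1 Introduction

Distributionally robust optimization (DRO) evaluates a decision $x$ by the largest expected loss over a set of plausible distributions of a random parameter $\xi$. Given a nominal distribution $P_0$ and an index of ambiguity $\eta>0$, Hu and Hong (2013) studied the problem

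$$\underset{x\in X}{\text{minimize}}\ \sup_{P\in\mathbb P}\ \mathrm E_P[H(x,\xi)],\qquad \mathbb P=\{P\ll P_0: D(P\|P_0)\le\eta\}, \tag{1}$$

where $D$ is the KL divergence. Their main result is their Theorem 4, which combines their Theorems 1 and 2. It says that if $H(x,\xi)$ has a light right tail for every $x$, then Problem (1) is equivalent to

$$\underset{x\in X,\ \alpha\ge0}{\text{minimize}}\ \ \alpha\log \mathrm E_{P_0}\big[e^{H(x,\xi)/\alpha}\big]+\alpha\eta. \tag{2}$$

That the objective of (2) bounds the worst-case expectation from above is a classical entropy inequality; see, e.g., Dupuis et al. (2016). The work lies in showing that the bound is tight. Earlier proofs follow one of two approaches.

The first approach looks for an exponential tilt of $P_0$ whose divergence is exactly $\eta$. It was used by Föllmer and Knispel (2011) for bounded losses, by Breuer and Csiszár (2013) under regularity conditions, and by Hu and Hong (2013) to construct a saddle point. Such a tilt may fail to exist for three reasons: the loss may have a large atom at its maximum, its right tail may be heavy, or the family of tilts may end before reaching the boundary of $\mathbb P$. Breuer and Csiszár (2016, Section 5) gave a separate argument for each situation. The saddle point argument of Hu and Hong does not cover the third, as we illustrate in Section 3.2.

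The second approach combines convex duality with the Donsker-Varadhan formula or with conjugates of integral functionals. Ahmadi-Javid (2012) used it for the entropic value-at-risk, and Shapiro (2017) and Kuhn et al. (2025) treat general $\phi$-divergences. The most economical argument of this type that we know is due to Zhang et al. (2022). It is written for Wasserstein balls and rests on the concavity of the worst-case value in the radius. It carries over to KL balls, and we compare with it in Section 2.2.

In this paper we use tilts, but we do not look for a worst-case distribution. Let $v$ be the worst-case value. If the loss never exceeds $v$, tightness is immediate. Otherwise, strong tilts of a truncation of $P_0$ have mean larger than $v$, so *the definition of $v$ forces them to leave $\mathbb P$*. Where they cross the boundary, their mean is still at most $v$. This is the desired inequality, up to the truncation. None of the three exceptional situations has to be identified.

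The individual tools are old. Tilts of truncated distributions appear in the heavy tail argument of Breuer and Csiszár (2016, Proposition 2). The removal of a truncation by nested compact sets is taken from the proof of Cramér's theorem in Dembo and Zeitouni (1998, Theorem 2.2.3). Our contribution is to use $v$ itself to force the crossing, so that these tools prove the whole theorem at once. We have not seen this argument elsewhere.

Section 2 contains the proof and the reformulation of Problem (1). Section 3 discusses two special cases, and Section 4 concludes. The Appendix proves some side statements, none of which is used in the main proof.

## 2 Minimax Distributionally Robust Optimization

Fix $x$ and write $H=H(x,\xi)$, which is assumed real-valued and measurable. Write $\mathrm E$ for $\mathrm E_{P_0}$. If $P$ has likelihood ratio $L=\mathrm dP/\mathrm dP_0$, then $D(P\|P_0)=\mathrm E[L\log L]$, with $0\log0=0$. Let $H_u$ be the essential supremum of $H$ under $P_0$, and define

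$$v=\sup_{P\in\mathbb P}\mathrm E_P[H],\qquad h(\alpha)=\alpha\log\mathrm E\big[e^{H/\alpha}\big]+\alpha\eta\quad(\alpha>0),\qquad h(0)=H_u .$$

The function $h$ takes values in $(-\infty,+\infty]$. As in Hu and Hong (2013), its value at $0$ is its limit there (Appendix A.1). Their light tail condition is the following.

**Assumption 1.** *$\mathrm E[e^{sH}]<+\infty$ for some $s>0$.*

Under Assumption 1, the proof below shows that $\mathrm E_P[H]$ is well defined in $[-\infty,+\infty)$ whenever $D(P\|P_0)<+\infty$. We impose the assumption only where we say so. Without it, the supremum defining $v$ is taken over those $P\in\mathbb P$ for which $\mathrm E_P[H]$ exists in $[-\infty,+\infty]$.

### 2.1 Evaluating the Worst-Case Expectation

**Theorem 1.** *For every probability distribution $P_0$, every real-valued measurable $H$ and every $\eta>0$,*

$$v=\min_{\alpha\ge0}h(\alpha),$$

*where both sides may equal $+\infty$.*

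*Proof.* **Step 1: $v\le h(\alpha)$ for all $\alpha\ge 0$.** For $\ell\ge0$ and real $w$,

$$\ell w\le \ell\log\ell-\ell+e^{w}. \tag{3}$$

For $\ell>0$ this is $1+u\le e^u$ at $u=w-\log\ell$, and for $\ell=0$ it is trivial. Taking $\ell=L$ and $w=0$ gives $D(P\|P_0)\ge0$.

Suppose that $\alpha>0$ and that $h(\alpha)$ and $D(P\|P_0)$ are finite. Take $\ell=L$ and $w=H/\alpha-\log\mathrm E[e^{H/\alpha}]$. The right side of (3) is then integrable, with expectation $D(P\|P_0)$. Hence $\mathrm E_P[H]$ is well defined and

$$\mathrm E_P[H]-\alpha\big(D(P\|P_0)-\eta\big)\le h(\alpha). \tag{4}$$

This gives $v\le h(\alpha)$. The same bound is obvious if $\alpha=0$ or $h(\alpha)=+\infty$.

**Step 2: tilting to the boundary.** It remains to find $\alpha$ with $h(\alpha)\le v$. If $H_u\le v$, take $\alpha=0$. So suppose that $P_0(H>v)>0$. Let $A_n=\{|H|\le n\}$, and consider only integers $n$ so large that

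$$P_0(A_n)\ge e^{-\eta}\qquad\text{and}\qquad P_0(A_n\cap\{H>v\})>0. \tag{5}$$

The distribution $P_0(\cdot\mid A_n)$ has divergence $-\log P_0(A_n)\le\eta$. Thus $v\ge-n$, and $v$ is finite. For $t\ge0$, put

$$Z_n(t)=\mathrm E\big[e^{t(H-v)}\mathbb 1_{A_n}\big],\qquad \frac{\mathrm dP_{n,t}}{\mathrm dP_0}=\frac{e^{t(H-v)}\mathbb 1_{A_n}}{Z_n(t)} .$$

By the definition of the divergence,

$$d_n(t):=D(P_{n,t}\|P_0)=t\big(\mathrm E_{P_{n,t}}[H]-v\big)-\log Z_n(t). \tag{6}$$

Since $H$ is bounded on $A_n$, the functions $Z_n$ and $d_n$ are continuous. By (5), $d_n(0)\le\eta$, and $Z_n(t)\to+\infty$ as $t\to+\infty$.

If $d_n(t)\le\eta$, then $P_{n,t}\in\mathbb P$, and so $\mathrm E_{P_{n,t}}[H]\le v$. Therefore (6) gives

$$d_n(t)\le\eta\quad\Longrightarrow\quad Z_n(t)\le e^{-d_n(t)}\le1. \tag{7}$$

Because $Z_n(t)\to+\infty$, it follows that $d_n(t)>\eta$ for large $t$. By the intermediate value theorem, $d_n(t)=\eta$ for some $t\ge0$. At that point, (7) gives $Z_n(t)\le e^{-\eta}$.

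**Step 3: removing the truncation.** By Step 2, the sets $\{t\ge0: Z_n(t)\le e^{-\eta}\}$ are nonempty, closed and bounded. They decrease with $n$, because $Z_n$ increases with $n$. Hence they have a common point $t^*$, and monotone convergence yields

$$\mathrm E\big[e^{t^*(H-v)}\big]\le e^{-\eta}.$$

Since $\eta>0$, we have $t^*\neq0$. Taking logarithms and dividing by $t^*$ gives $h(1/t^*)\le v$. $\square$

**Remark 1.** By Theorem 1, $v$ is finite exactly when $h$ is finite somewhere. This is equivalent to Assumption 1, since $h(0)<+\infty$ means that $H$ is essentially bounded above. Thus the theorem also contains the heavy tail result in Section 2.2 of Hu and Hong (2013).

### 2.2 Relation to Lagrangian Duality

Hu and Hong state their Theorems 1 and 2 in terms of the Lagrangian dual function

$$g(\alpha)=\sup\big\{\mathrm E_P[H]-\alpha\big(D(P\|P_0)-\eta\big):\ D(P\|P_0)<+\infty\big\},\qquad\alpha\ge0.$$

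Our proof does not need $g$, but both statements follow easily from it; see Appendix A.2.

**Proposition 1.** *Under Assumption 1, $g(\alpha)=h(\alpha)$ for every $\alpha\ge0$, and $v=\min_{\alpha\ge0}g(\alpha)$.*

The method of Zhang et al. (2022), applied to KL balls, would reach Theorem 1 through $g$. It requires the following steps.

1. Prove that $D(\cdot\|P_0)$ is convex, and deduce that $v$ is a concave function of $\eta$.
2. Separate the case where this function is infinite. In the other case, apply the biconjugation theorem, or take a supporting line, to obtain $v=\min g$.
3. Prove $g(\alpha)=h(\alpha)$ for $\alpha>0$. This is the Donsker-Varadhan formula, and it is needed for unbounded $H$, including when $h(\alpha)=+\infty$.
4. Prove $g(0)=h(0)$.

When written out, the third item alone uses inequality (4), a truncated tilt, identity (6) and monotone convergence (Appendix A.2). These already make up most of our proof. The other three items are replaced by the intermediate value theorem and the intersection of nested compact sets. The saving is specific to the KL divergence, whereas the convex duality method applies to other ambiguity sets as well.

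Compared with the earlier tilting proofs, we do not differentiate the moment generating function, study the endpoint of its domain, or compute the limiting divergence of the tilts. The only case distinction in the tightness argument is the trivial one, $H_u\le v$.

### 2.3 Reformulating the Minimax Problem

We now restore the dependence on $x$ and write $v(x)$ and $h(x,\alpha)$. The next result contains Theorems 4 and 5 of Hu and Hong (2013).

**Theorem 2.** *Let $\eta>0$, and let $H(x,\cdot)$ be real-valued and measurable for every $x\in X$.*

(a) *Problems (1) and (2) have the same optimal value. A point $x^*$ solves (1) if and only if $(x^*,\alpha^*)$ solves (2) for some $\alpha^*\ge0$.*

(b) *The ambiguous expectation constraint $v(x)\le0$ holds if and only if $\inf_{\alpha\ge0}h(x,\alpha)\le0$.*

*Proof.* By Theorem 1, for each $x$ we have $v(x)\le h(x,\alpha)$ for all $\alpha\ge0$, with equality for at least one $\alpha$. Both parts follow. $\square$

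## 3 Special Cases and Illustrations

Remark 1 dealt with heavy tails. We now look at the other two situations in which no tilt of $P_0$ reaches the boundary of $\mathbb P$. Both are already covered by Theorem 1.

### 3.1 Large Atom at the Maximum

Hu and Hong (2013, Proposition 2) determine when $\alpha=0$ is optimal, and use the answer to prove strong duality. Here the criterion is only a complement. A short proof is given in Appendix A.3.

**Proposition 2.** *Under Assumption 1, $\alpha=0$ minimizes $h$ if and only if $H_u<+\infty$ and $P_0(H=H_u)\ge e^{-\eta}$.*

### 3.2 Tilts That End Inside the Ambiguity Set

Let $H=\xi$ and $\eta=1$, and let $P_0$ have density $c\,e^{-z}(1+z)^{-3}$ on $[0,+\infty)$. Since $\int_0^\infty(1+z)^{-3}\,\mathrm dz=1/2$, we have $c>2$. The moment generating function $\mathrm E[e^{tH}]$ is finite exactly for $t\le1$. So Assumption 1 holds, and $h(\alpha)=+\infty$ for $0\le\alpha<1$.

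The tilt $P_1$ of $P_0$ by $e^{z}$ has density $2(1+z)^{-3}$, mean $1$, and divergence $1-\log(c/2)<\eta$. Applying (4) to $P_1$ gives $h(\alpha)\ge1+\alpha\log(c/2)$ for $\alpha\ge1$. Equality holds at $\alpha=1$, because $\mathrm E[e^H]=c/2$. Hence $\alpha^*=1$ is the unique minimizer of $h$, and by Theorem 1,

$$v=1+\log(c/2)>\mathrm E_{P_1}[H].$$

Thus the tilt at the optimal multiplier is not a worst-case distribution. Case A in the proof of Theorem 2 of Hu and Hong (2013) sets $h'(\alpha^*)=0$ and deduces that this tilt has divergence $\eta$. That step fails in this example, although their theorem remains true. The phenomenon is the one described by Breuer and Csiszár (2016, Proposition 3). It does not affect our proof, because the truncated tilts $P_{n,t}$ exist for all $t\ge0$.

## 4 Conclusions

We have proved the KL duality formula, with attainment of the minimum, for every real-valued measurable loss and every positive index of ambiguity. The upper bound comes from $1+u\le e^u$. Tightness comes from implication (7), which both drives the truncated tilts out of the ambiguity set and supplies the required estimate on its boundary. The reformulations of the minimax problem and of ambiguous expectation constraints follow at once, as does the light tail criterion for finiteness.

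## A Appendix

### A.1 The Value at Zero

For every real $c<H_u$ we have $P_0(H>c)>0$, and for every $\alpha>0$,

$$c+\alpha\log P_0(H>c)+\alpha\eta\ \le\ h(\alpha)\ \le\ H_u+\alpha\eta .$$

Letting $\alpha\downarrow0$ and then $c\uparrow H_u$ shows that $h(\alpha)\to H_u$. In particular, Theorem 1 also gives $v=\inf_{\alpha>0}h(\alpha)$.

### A.2 Proof of Proposition 1

Inequality (4) gives $g(\alpha)\le h(\alpha)$, and this is again obvious if $\alpha=0$ or $h(\alpha)=+\infty$.

By Remark 1, $v$ is finite. Hence $P_{n,t}$ is defined, and (6) holds, whenever $P_0(A_n)>0$. For $\alpha>0$, use $P_{n,1/\alpha}$ in the definition of $g$. By (6) and monotone convergence,

$$g(\alpha)\ \ge\ v+\alpha\log Z_n(1/\alpha)+\alpha\eta\ \longrightarrow\ h(\alpha)\qquad(n\to\infty).$$

For $\alpha=0$ and any real $c<H_u$, the distribution $P_0(\cdot\mid H>c)$ has finite divergence and gives $H$ mean at least $c$. So $g(0)\ge H_u$. Thus $g=h$, and Theorem 1 gives $v=\min g$. $\square$

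### A.3 Proof of Proposition 2

If $H_u=+\infty$, then $0$ is not a minimizer, since $h$ is finite somewhere. If $H_u<+\infty$, then for $\alpha>0$,

$$h(\alpha)-h(0)=\alpha\log\Big(e^{\eta}\,\mathrm E\big[e^{(H-H_u)/\alpha}\big]\Big).$$

As $\alpha\downarrow0$, the expectation decreases to $P_0(H=H_u)$, by bounded convergence. So the right side is nonnegative for all $\alpha>0$ exactly when $P_0(H=H_u)\ge e^{-\eta}$. $\square$
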